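# Counting the Clusters of a Graph with a Control Variate

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a graph $G$ has $k$ clusters, in the sense that $1-\lambda_{k+1}(N_G)$ exceeds its $k$-way expansion by a factor of $Ck$. We give a short proof that $k$ can be computed exactly in nearly-linear time, however large $k$ is. The algorithm groups the vertices by the signs of a few smoothed random vectors, and uses the groups to cancel nearly all the variance of a trace estimator. We also show that the hypothesis can hold for several values of $k$, so the original statement of this result needs a correction. Our algorithm finds all such values, and everything it reports is an eigen-gap.

## 1 Introduction

Spectral clustering needs the number of clusters as input, and the eigen-gap heuristic reads this number off the spectrum of the normalised adjacency matrix $N_G$ (von Luxburg, 2007). Theorem 6 of *Finding the Number of Clusters in a Graph: A Nearly-Linear Time Algorithm*, which we call the source paper, asserts that $k$ can be found in nearly-linear time whenever $1-\lambda_{k+1}(N_G)\ge Ck\,\rho_G(k)$. Here $\rho_G(k)$ is the $k$-way expansion and $C$ is a universal constant.

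Read literally, that assertion is false: one graph can satisfy the hypothesis for both $k=2$ and $k=3$ (Proposition 9). We keep the hypothesis, the running time and the success probability, and prove the following corrected form.

**Theorem 1** (Informal Statement of Theorem 4). *Given a graph with $m$ edges, a randomised algorithm runs in $\widetilde O(m)$ time and with probability $1-o(1)$ lists every $k$ that satisfies the hypothesis, and lists only eigen-gaps. The single value $k$ is returned if it is the first eigen-gap, or if $1-\lambda_{k+1}(N_G)$ is large or approximately known.*

The number $k$ is the trace of a spectral projector $P$. A random quadratic form estimates this trace with variance up to $2k$, so rounding an average can take about $k$ samples. We construct an explicit block-diagonal matrix $K$ with $\|P-K\|_F^2=\operatorname{polylog} n$. Its trace is known, and polylogarithmically many samples then determine $\operatorname{tr}(P-K)$ accurately enough to round.

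The proof needs no sparsifier, Chebyshev expansion or Wasserstein distance. Its only black box is a Laplacian solver. For the constant additive gap with which the source paper works, a geometric series replaces even that (Remark 2).

**Related Work.** The source paper estimates traces at geometrically spaced thresholds and looks for two equal counts, and we keep this outline. It deduces exact counts from an $\epsilon$-approximation of the spectral density in Wasserstein distance, at cost $\widetilde O(n/\epsilon^3)$. Moving one eigenvalue changes the density by at most $2/n$ in that distance, so the deduction needs $\epsilon=O(1/n)$. We use none of the lemmas proved there, and know of no other proof of the result. Kapralov et al. (2026) approximate $k$ in sublinear time for balanced clusters.

Our ingredients have the following origins.

- Counting eigenvalues with the estimator of Hutchinson (1989) is standard (Di Napoli et al., 2016). So are subtracting a matrix of known trace, called a control variate (Adams et al., 2018; Meyer et al., 2021), and estimating the remaining variance (Persson et al., 2022).
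- Frostig et al. (2016) approximate spectral projectors by polynomials in a resolvent.
- Embeddings by a few filtered random vectors appear in Tremblay et al. (2016), Peng et al. (2017) and Macgregor (2023). Inequality (5) below is the structure theorem of Peng et al. (2017) and Macgregor & Sun (2022).
- Sign patterns are the hash function of Charikar (2002), and Becchetti et al. (2018) use them as community labels.
- Lemma 6 is a variant of the escaping-mass bound of Spielman & Teng (2013).

What we add is the construction of a control variate from sign patterns, together with an error bound independent of $k$.

## 2 Preliminaries

### 2.1 Notation

Let $G=(V,E,w)$ be an undirected graph with $n$ vertices, none isolated, and $m$ edges. It is unweighted, or its weights are within a factor $n^{O(1)}$ of each other; see Remark 2 for arbitrary weights. We count arithmetic operations, take $n$ sufficiently large, and let $\widetilde O(\cdot)$ hide powers of $\log n$. Row $u$ of a matrix $Y$ is written $Y_u$.

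Let $A$ and $D$ be the adjacency and degree matrices, $N_G\triangleq D^{-1/2}AD^{-1/2}$, and $\mathcal L\triangleq I-N_G$. The eigenvalues of $\mathcal L$ are $0=\mu_1\le\dots\le\mu_n\le2$, so $\mu_i=1-\lambda_i(N_G)$. We put $\mu_{n+1}=\infty$. With $\operatorname{vol}$ denoting the sum of degrees, define

$$\rho_G(k)\triangleq\min_{A_1,\dots,A_k}\ \max_i\ \frac{w(A_i,V\setminus A_i)}{\min\{\operatorname{vol}(A_i),\operatorname{vol}(V\setminus A_i)\}},\qquad \Upsilon_G(k)\triangleq\frac{\mu_{k+1}}{\rho_G(k)},$$

where the minimum is over partitions of $V$ into nonempty sets. We use two standard bounds:

$$\mu_k\le2\rho_G(k),\qquad\qquad \mu_i>0\ \Longrightarrow\ \mu_i\ge\mu_*\triangleq\frac{w_{\min}}{n\operatorname{vol}(V)}=n^{-O(1)}.\tag{1}$$

Both follow from the Rayleigh quotient $\sum_{\{u,v\}}w(u,v)(f_u-f_v)^2/\sum_u\deg(u)f_u^2$. For the first, take the $k$-dimensional space of functions constant on each $A_i$, and use $(a-b)^2\le2a^2+2b^2$ on crossing edges. For the second, scale an eigenfunction so that $\max|f|=1$. It changes sign along a path starting at a maximiser of $|f|$, and this path contributes at least $w_{\min}/n$ to the numerator.

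### 2.2 Two Functions of the Laplacian

Fix $r\triangleq\lceil10\ln n\rceil$. A *scale* is a number $\gamma$ with $n^{-O(1)}\le\gamma\le1$. For each scale, let

$$R\triangleq\gamma(\gamma I+\mathcal L)^{-1}=\gamma\sum_{t\ge0}\frac{N_G^t}{(1+\gamma)^{t+1}},\qquad W_\gamma\triangleq R^r,\qquad F_\gamma\triangleq\sum_{i=2r+1}^{4r}\binom{4r}{i}R^i(I-R)^{4r-i}.\tag{2}$$

An eigenvalue $\mu$ of $\mathcal L$ gives the eigenvalue $x=(1+\mu/\gamma)^{-1}$ of $R$. We have $x\ge2/3$ if $\mu\le\gamma/2$, and $x\le1/3$ if $\mu\ge2\gamma$. This and the series in (2) give three properties.

- **(P1)** $W_\gamma$ has nonnegative entries and fixes $D^{1/2}\mathbf 1$.
- **(P2)** $0\preceq W_\gamma\preceq I$ and $I-W_\gamma\preceq(r/\gamma)\mathcal L$. If $\mu\ge2\gamma$, the corresponding eigenvalue of $W_\gamma$ is at most $3^{-r}\le n^{-10}$.
- **(P3)** The corresponding eigenvalue of $F_\gamma$ is $\mathbb P(\mathrm{Bin}(4r,x)>2r)\in[0,1]$. By Hoeffding's inequality it is within $e^{-2r/9}\le n^{-2}$ of $1$ if $\mu\le\gamma/2$, and of $0$ if $\mu\ge2\gamma$.

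**Lemma 2** (Spielman & Teng, 2014; Koutis et al., 2010). *Let $B$ be a positive definite, symmetric, diagonally dominant $n\times n$ matrix with $O(m)$ nonzero entries. Given $b$ and $\epsilon\in(0,1/2)$, one can compute $y$ with $\|y-B^{-1}b\|_B\le\epsilon\|B^{-1}b\|_B$ in expected time $\widetilde O(m\log(1/\epsilon))$, where $\|y\|_B^2=y^\top By$.*

Since $R=\gamma D^{1/2}((1+\gamma)D-A)^{-1}D^{1/2}$, Lemma 2 computes $Rz$ with Euclidean error at most $\epsilon\sqrt{3/\gamma}\,\|z\|$. The matrices $R$ and $I-R$ are contractions, and the coefficients of $F_\gamma$ sum to at most $2^{4r}=n^{O(1)}$. Hence a choice of $\epsilon=n^{-O(1)}$ gives $W_\gamma z$ and $F_\gamma z$ with error at most $n^{-5}\|z\|$, in expected time $\widetilde O(m)$.

## 3 Algorithm

Fix any constant $C\ge128$.

**Definition 3.** *An integer $2\le k<n$ is* admissible *if $\mu_{k+1}>0$ and $\Upsilon_G(k)\ge Ck$. It is an* eigen-gap *if $\mu_{k+1}>(C/64)\,k\,\mu_k$. A scale $\gamma$* fits *$k$ if $2k\rho_G(k)\le\gamma\le\mu_{k+1}/2$.*

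Admissibility is the hypothesis of the source paper. By (1), every admissible $k$ is an eigen-gap.

**Theorem 4** (Formal Statement of Theorem 1). *There is an algorithm that, given only $G$, runs in $\widetilde O(m)$ time and with probability $1-o(1)$ outputs a set $\mathcal K$ of $O(\log n)$ eigen-gaps that contains every admissible $k$. Within the same bounds, one can return the exact value of an admissible $k$ in each of the following cases:*

*(a) $k$ is the smallest eigen-gap, for instance the only one;*

*(b) $\mu_{k+1}\ge128/(Ck)$;*

*(c) an estimate of $\mu_{k+1}$ within a factor of $4$ is supplied.*

**Remark 1.** The source paper singles out $k$ in three ways, and any one of them suffices here. Its introduction takes the first clear gap, which (a) makes quantitative. Its proof takes $\lambda_k$ and $\lambda_{k+1}$ to be a constant apart, which gives (b) once $C$ is large enough. Its sparsifier uses the value of $\mu_{k+1}$, as in (c). Section 4 shows that some such specification is necessary.

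The algorithm has three components. SKETCH builds the control variate, COUNT estimates a trace, and the main algorithm tries all scales.

### 3.1 The Sketch Procedure

Given $Y\in\mathbb R^{n\times r}$, let $H(Y)$ have a row for each vertex and a column for each sign pattern in $\{+,-\}^r$. Row $u$ has the entry $\|Y_u\|$ in column $\operatorname{sgn}Y_u$ and zeros elsewhere, with $\operatorname{sgn}0=+$. Obtain $\bar H(Y)$ by scaling every column of norm greater than $1$ down to norm $1$, and define

$$K(Y)\triangleq\bar H(Y)\bar H(Y)^\top.$$

The matrix $\bar H(Y)$ has at most $n$ nonzero entries and is found by sorting the sign patterns. So $\operatorname{tr}K(Y)$ and products $K(Y)z$ take $\widetilde O(n)$ time. Its columns have disjoint supports, so $\|\bar H(Y)\|_2\le1$.

> **Algorithm 1:** SKETCH$(\gamma)$
> 1. Draw $Z\in\mathbb R^{n\times r}$ with independent standard Gaussian entries.
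> 2. Compute $Y\approx W_\gamma Z$ as in Section 2.2, and return $K(Y)$.

**Lemma 5.** *Suppose that $\gamma$ fits $k$, and let $P$ be the orthogonal projector onto the eigenvectors of $\mu_1,\dots,\mu_k$. With probability $1-O(r^{-2})$, the output $K$ of* SKETCH$(\gamma)$ *satisfies $\|P-K\|_F^2\le r^7$.*

For the rest of this subsection $\gamma$ fits $k$, and $W=W_\gamma$. Let $A_1,\dots,A_k$ attain $\rho_G(k)$. Let $S$ be the matrix with orthonormal columns $g_i\triangleq D^{1/2}\mathbf 1_{A_i}/\sqrt{\operatorname{vol}(A_i)}$, and let $g\triangleq\sum_ig_i$, whose entries lie in $(0,1]$. Then

$$\operatorname{tr}(S^\top\mathcal LS)=\sum_i\frac{w(A_i,V\setminus A_i)}{\operatorname{vol}(A_i)}\le k\rho_G(k)\le\frac\gamma2.\tag{3}$$

We need two short facts. The first says that smoothing moves little mass between the clusters.

**Lemma 6.** *The vector $\tau(u)\triangleq\sum_i|(Wg_i-g_i)(u)|$ satisfies $g^\top\tau\le r$.*

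*Proof.* By (P1), $0\le Wg_i\le D^{1/2}\mathbf 1/\sqrt{\operatorname{vol}(A_i)}$ entrywise. So $Wg_i-g_i$ is nonpositive on $A_i$ and nonnegative elsewhere. Therefore

$$g^\top\tau=\sum_i(g-2g_i)^\top(W-I)g_i=g^\top(W-I)g+2\operatorname{tr}\big(S^\top(I-W)S\big).$$

By (P2) and (3), the first term is at most $0$ and the second is at most $r$. $\square$

The second says that $K(\cdot)$ is stable, except where signs change.

**Lemma 7.** *For $X,Y\in\mathbb R^{n\times r}$, let $U$ be the set of vertices with $\operatorname{sgn}X_u\ne\operatorname{sgn}Y_u$. Then*

$$\|K(Y)-K(X)\|_F^2\le8\|Y-X\|_F^2+12\sum_{u\in U}\|X_u\|^2.\tag{4}$$

*Proof.* Since $\|\bar H\|_2\le1$, and projection onto the unit ball does not increase distances,

$$\|K(Y)-K(X)\|_F\le2\|\bar H(Y)-\bar H(X)\|_F\le2\|H(Y)-H(X)\|_F.$$

For $u\notin U$, row $u$ of $H(Y)-H(X)$ has squared norm at most $\|Y_u-X_u\|^2$. For $u\in U$, it has squared norm $\|Y_u\|^2+\|X_u\|^2\le2\|Y_u-X_u\|^2+3\|X_u\|^2$. $\square$

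*Proof of Lemma 5.* Since $I-P\preceq\mathcal L/(2\gamma)$, inequality (3) gives

$$\tfrac12\|P-SS^\top\|_F^2=\operatorname{tr}\big(S^\top(I-P)S\big)\le\tfrac14.\tag{5}$$

In particular, $\Sigma\triangleq(S^\top PS)^{-1}$ exists and $I\preceq\Sigma\preceq\frac43I$. We compare $Y$ with the matrix

$$X\triangleq S\Gamma,\qquad\text{where }\ \Gamma\triangleq\Sigma S^\top PZ\in\mathbb R^{k\times r}.$$

Thus $X_u=g(u)\Gamma_i$ for $u\in A_i$. Moreover $PX=PZ$, because $PS\Sigma S^\top P$ is the orthogonal projector onto the range of $PS$, which is the range of $P$.

The columns of $\Gamma$ are independent centred Gaussians with covariance $\Sigma$. Two entries of a column have correlation at most $1/2$, so their signs agree with probability at most $1-\arccos(1/2)/\pi=2/3$. Each entry lies in $(-1,1)$ with probability at most $0.7$. Let $\mathcal E$ be the event that

- the rows of $\Gamma$ have distinct sign patterns and norms at least $1$, and
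- all entries of $\Gamma$ and $Z$ have absolute value at most $\sqrt r$.

It fails with probability at most $n^2(2/3)^r+n\cdot0.7^r+4nr\,e^{-3r/8}=O(1/n)$. On $\mathcal E$ the nonzero columns of $H(X)$ are the vectors $\|\Gamma_i\|g_i$, and so $K(X)=SS^\top$. We now bound the two terms of (4).

*The first term.* Assume $\mathcal E$. We have $P(Z-X)=0$ and $\|Z\|_F,\|X\|_F\le r\sqrt n$. Hence (P2) gives $\|Y-WX\|_F\le1/n$, including the error in computing $Y$. The entries in row $u$ of $X$ are at most $\sqrt r\,g(u)$ in absolute value, and those of $WX-X=(WS-S)\Gamma$ are at most $\sqrt r\,\tau(u)$. Using $(I-W)^2\preceq I-W$ and Lemma 6,

$$\|WX-X\|_F^2\le\operatorname{tr}\big(X^\top(X-WX)\big)\le r^2g^\top\tau\le r^3.$$

Thus $\|Y-X\|_F^2=O(r^3)$.

*The second term.* On $\mathcal E$, the entries of $Y_u-X_u$ are bounded in absolute value by the non-random number $e(u)\triangleq\sqrt r\,\tau(u)+1/n$. So $u\in U$ forces one of the $r$ entries of $X_u$ into $[-e(u),e(u)]$. Unconditionally, each of these entries is Gaussian with standard deviation at least $g(u)$. Hence $\mathbb P(\mathcal E\text{ and }u\in U)\le r\,e(u)/g(u)$. As $\|X_u\|^2\le r^2g(u)^2$ on $\mathcal E$, Lemma 6 gives

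$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{u\in U}\|X_u\|^2\Big]\le r^3\sum_ug(u)e(u)\le r^3(r^{3/2}+1).$$

By (4) and (5), $\mathbb E[\mathbf 1_{\mathcal E}\|P-K\|_F^2]=O(r^5)$. Markov's inequality finishes the proof. $\square$

### 3.2 The Count Procedure

The next procedure takes any output $K$ of SKETCH. It also measures its own variance, which makes it safe to call when $K$ is a poor approximation.

> **Algorithm 2:** COUNT$(\gamma,K)$
> 1. Let $B=F_\gamma-K$, and draw $r^{10}$ independent uniform vectors $z\in\{-1,1\}^n$.
> 2. Compute the average $a$ of $z^\top Bz$ and the average $b$ of $\|Bz\|^2$.
> 3. If $b\le r^8$, return the integer nearest to $\operatorname{tr}K+a$. Otherwise return "fail".

**Lemma 8.** *For fixed $\gamma$ and $K$, both of the following hold with probability $1-O(r^{-2})$.*

*(i) If* COUNT *returns an integer $j$, then $\mu_j<2\gamma$ and $\mu_{j+1}>\gamma/2$.*

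*(ii) If $\mu_k\le\gamma/2$, $\mu_{k+1}\ge2\gamma$ and $\|P-K\|_F^2\le r^7$, where $P$ projects onto the first $k$ eigenvectors of $\mathcal L$, then* COUNT *returns $k$.*

*Proof.* For symmetric $M$, the variable $z^\top Mz$ has mean $\operatorname{tr}M$ and variance $2\sum_{u\ne v}M_{uv}^2\le2\|M\|_F^2$. Let $\sigma=\|B\|_F$, so that $\operatorname{tr}B^2=\sigma^2$ and $\|B^2\|_F\le\sigma^2$. Apply Chebyshev's inequality with $M=B$ and with $M=B^2$. With probability $1-O(r^{-2})$,

$$|a-\operatorname{tr}B|\le\frac{\sigma}{8r^4}+\frac1n\qquad\text{and}\qquad|b-\sigma^2|\le\frac{\sigma^2}2+\frac1n,$$

where the terms $1/n$ cover the error in applying $F_\gamma$.

If $j$ is returned, then $\sigma\le2r^4$, and so $|j-\operatorname{tr}F_\gamma|\le3/4+1/n$. Since $j$ is an integer, (P3) gives

$$\#\{i:\mu_i\le\gamma/2\}\ \le\ j\ \le\ \#\{i:\mu_i<2\gamma\},$$

which is (i). In (ii), both counts equal $k$. Also $\|F_\gamma-P\|_F\le1$ by (P3), so $b=O(r^7)$ and the procedure does not fail. $\square$

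### 3.3 The Main Algorithm and the Proof of Theorem 4

> **Algorithm 3.** Start with $\mathcal K=\emptyset$. For each $\gamma\in\{1,\frac12,\frac14,\dots\}$ with $\gamma\ge\mu_*/4$:
> 1. Set $K\leftarrow$ SKETCH$(\gamma)$ and $j\leftarrow$ COUNT$(\gamma,K)$.
> 2. If $j$ is an integer with $2\le j<n$ and COUNT$(16\gamma/(Cj),K)=j$, add $j$ to $\mathcal K$.

*Proof of Theorem 4.* There are $O(r)$ scales, so $|\mathcal K|=O(\log n)$ and the expected running time is $\widetilde O(m)$. Stopping after $r$ times this bound makes it a worst-case bound, and adds at most $1/r$ to the failure probability. A scale that fits $k$ has $\mu_k\le\gamma/2<\mu_{k+1}$ by (1), so it fits no other value. Every call uses fresh randomness. By a union bound, the conclusions of Lemmas 5 and 8 hold in all calls with probability $1-O(1/r)$. Assume that they do.

Suppose that $j$ is added at scale $\gamma$. Lemma 8(i), applied to the two calls, gives $\mu_{j+1}>\gamma/2$ and $\mu_j<32\gamma/(Cj)$. Hence $j$ is an eigen-gap.

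Now let $k$ be admissible. By (1), the algorithm tries a scale with $\mu_{k+1}/4<\gamma\le\mu_{k+1}/2$. Then $\rho_G(k)<4\gamma/(Ck)$, so $\gamma$ fits $k$ and Lemma 5 applies. With $\gamma'=16\gamma/(Ck)\le\gamma$, we have $\mu_k\le2\rho_G(k)\le\gamma'/2$ and $\mu_{k+1}\ge2\gamma$. By Lemma 8(ii), both calls return $k$, so $k\in\mathcal K$.

In case (a), return $\min\mathcal K$. In case (b), return $\max\mathcal K$: no $j>k$ is an eigen-gap, since $(C/64)j\mu_j\ge2\ge\mu_{j+1}$. In case (c), let $\gamma$ be one eighth of the estimate. Then $\mu_{k+1}/32\le\gamma\le\mu_{k+1}/2$, so $\gamma$ fits $k$, and COUNT$(\gamma,$ SKETCH$(\gamma))$ returns $k$ by Lemmas 5 and 8. $\square$

**Remark 2.** The bound on the weights only limits the range of scales. With arbitrary weights, searching down to $n^{-c}/4$ finds every admissible $k$ with $\mu_{k+1}\ge n^{-c}$. If $\mu_{k+1}\ge1/4$, the whole algorithm is the single call COUNT$(1/8,$ SKETCH$(1/8))$. In that case $O(\log n)$ terms of the series in (2) replace Lemma 2.

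## 4 Why $k$ Has to Be Specified

This section justifies the correction to the statement, and is not used in the proof above.

**Proposition 9.** *For every constant $C$, there are arbitrarily large connected unweighted graphs with $\Upsilon_G(2)\ge2C$ and $\Upsilon_G(3)\ge3C$.*

*Proof.* Take three cliques of size $t$. Join the first two by a perfect matching, and the last two by one edge. Then $\rho_G(2)=O(t^{-2})$ and $\rho_G(3)=O(t^{-1})$. Without the single edge, the four smallest eigenvalues of $D-A$ are $0,0,2,t$, and adding the edge cannot lower them. All degrees are at most $t+1$, so $\mu_3\ge2/(t+1)$ and $\mu_4\ge t/(t+1)$. Both ratios are therefore $\Omega(t)$. $\square$

For weighted graphs, even a promise that the admissible value is unique does not rescue the literal statement.

**Proposition 10.** *Fix an integer $C\ge128$, and allow loops and arbitrary rational weights. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm returns $k$ with probability at least $2/3$ on every graph with exactly one admissible $k$.*

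*Proof.* Say that a list of at least two positive integers *splits* if some sublist has half its sum. Deciding this is NP-complete (Karp, 1972). It suffices to show that the algorithm can tell which of two lists splits when exactly one does (cf. Even et al., 1984). Indeed, one could then solve SAT by fixing variables in turn, reducing the two restricted formulas to lists, and following the majority answer of repeated runs.

Rescale the two lists to $(a_i)$ and $(b_j)$ with sums $\alpha=s-\beta$ and $\beta=s(1+s)/(2C)$, where $s\in[\frac1{3C},\frac1{2C}]$ is chosen below. Create hubs $x,y,z$. For each $i$, join a new vertex to $x,y$ with weights $a_i,a_i$. For each $j$, join a new vertex to $x,y,z$ with weights $b_j,b_j,2b_j$. Add loops so that the hubs have degrees $1,1,2+2\alpha$. The total volume is $4+4s$.

A part without a hub has conductance $1$, so no $k\ge4$ is admissible. A cut separating $x$ from $y$ has weight at least $\alpha>2\beta$. A cut separating $x,y$ from $z$ has weight at least $2\beta$, with equality exactly when all $a$-vertices lie with $x,y$. Hence $\beta/(1+s)\le\rho_G(2)\le\beta$, and the lower bound is attained exactly when $(b_j)$ splits.

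In a partition with one hub per part, let the part of $x$ contain sublists with sums $\alpha_x$ and $\beta_x$. Its conductance is

$$\frac{s+2\beta_x}{1+2\alpha_x+4\beta_x}\ge\frac{s}{1+2\alpha_x},$$

and likewise for $y$. Thus $\rho_G(3)=s/(1+2\alpha^*)$, where $\alpha^*$ is the largest sublist sum of $(a_i)$ not exceeding $\alpha/2$. This value is attained by placing all $b$-vertices with $z$.

The non-hubs form an independent set, so $\mu_4\ge1$. The number $1$ is an eigenvalue of $\mathcal L$, as $A$ has two proportional columns. So is $s$, with eigenvector $\mathbf 1_x-\mathbf 1_y$. Since $\mu_2\le2\beta<s$, we get $\mu_3=s$ and $\mu_4=1$. Consequently $2$ is admissible exactly when $(b_j)$ splits, and $3$ is admissible exactly when $1+2\alpha^*\ge3Cs$.

Let $T$ be the sum of the first list before rescaling. If that list does not split, then $2\alpha^*\le\alpha-\alpha/T$. The quadratic $1+\alpha-3Cs$ changes sign on the range of $s$, so $O(\log T)$ bisection steps find a rational $s$ at which it lies in $[0,\alpha/T)$. For this $s$, the value $3$ is admissible exactly when $(a_i)$ splits. $\square$

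Accordingly, Algorithm 3 tests for eigen-gaps and makes no attempt to compute $\rho_G(k)$. Its list may contain eigen-gaps that are not admissible.
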